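# On the Mean-Square Stabilizability Radius of Discrete-Time Systems with Zero-Mean Interval Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Matrix Cube Theorem of Ben-Tal and Nemirovski locates, within the factor $\pi/2$, the level of interval uncertainty at which a linear system ceases to have a quadratic Lyapunov function. We locate the level at which stabilization itself becomes impossible. Our setting is discrete time, with perturbations that have zero conditional mean but may depend on each other, on the past, and on the current state and control. For an $n\times N$ interval matrix $[A,B]$, $N\ge2$, an explicit system of Linear Matrix Inequalities (LMIs) has the following property. If it is solvable at level $\rho$, a linear state feedback is mean-square stabilizing at that level. If it is not, a single perturbation rule of level $\sqrt{\pi e\ln N}\,\rho$ defeats every causal controller, linear or not. For matrix boxes with edges of rank at most $\mu$ the factor is $O(\sqrt{\mu+\ln N})$, and this order is exact for our LMIs. Even the best quadratic Lyapunov function can lose a factor of order $\sqrt{\ln N}$, and approximating the radius within any constant factor is NP-hard. We also treat norm-bounded blocks and minimax linear-quadratic control.

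**Key words.** Matrix cube, interval uncertainty, multiplicative noise, mean-square stabilization, hardness of approximation

**AMS subject classifications.** 90C22, 93D09, 93E15, 68Q17

## 1. Introduction

Consider the controlled system

$$x_{t+1}=\Big[M_0+\sum_{\ell=1}^L u_{t\ell}M_\ell\Big]s_t,\qquad s_t=\begin{bmatrix}x_t\\ v_t\end{bmatrix},\qquad t=0,1,\dots,\tag{1}$$

with state $x_t\in\mathbf R^n$ and control $v_t\in\mathbf R^m$. Here $M_0=[A,B]$ is the nominal matrix, and $M_1,\dots,M_L$ are the edges of a matrix box. We set $N=n+m$ and $\mu=\max_{\ell\ge1}\operatorname{rank}M_\ell$. An interval matrix has $\mu=1$, and $m=0$ corresponds to stability analysis.

A *controller* chooses $v_t$ as a measurable function of $x_0,\dots,x_t$, of $u_0,\dots,u_{t-1}$, and of a random seed. Let $\{\mathcal F_t\}$ be a filtration such that all these quantities are $\mathcal F_t$-measurable. We call $\{u_t\}$ an *unbiased perturbation of level* $\rho$ if

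$$|u_{t\ell}|\le\rho,\qquad \mathbf E\{u_{t\ell}\mid\mathcal F_t\}=0\qquad\forall t,\ell.\tag{2}$$

Thus the ranges of the data are known and their errors have no systematic component, while the joint distribution is unknown. Errors of stochastic rounding, for example, are bounded and have zero conditional mean without being independent [7]. The problem we study is:

> **Radius:** *Find the supremum $\rho_{\rm true}$ of those $\rho$ for which some controller is mean-square stabilizing, meaning that for every $x_0$ and every unbiased perturbation of level $\rho$, the moments $\mathbf E|x_t|^2$ are finite and tend to zero.*

The usual substitute for $\rho_{\rm true}$ is the supremum $\rho_{\rm quad}$ of the levels at which a linear feedback $v=Kx$ admits a quadratic Lyapunov function $|x|_P^2=x^TPx$, $P\succ0$. For unbiased perturbations this means

$$|M_0s|_P^2+\Big|\sum_\ell u_\ell M_\ell s\Big|_P^2<|x|_P^2\qquad\text{for }s=(x;Kx),\ x\ne0,\ |u|_\infty\le\rho .\tag{3}$$

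After a standard change of variables, (3) is an LMI with interval uncertainty and edges of rank at most $2\mu$. The Matrix Cube Theorem of Ben-Tal and Nemirovski [3] therefore approximates $\rho_{\rm quad}$ within a factor depending on $\mu$ only; see [4, 11] for extensions and sharpness. That theorem leaves open what happens above $\rho_{\rm quad}$, where a nonquadratic Lyapunov function or a nonlinear controller might still work. Convex stability tests can be arbitrarily conservative, as Treil [16] showed for the structured singular value.

Exact answers are available when more is known about the noise. For white noise with given covariance, stabilizability is decided by a Riccati equation or an LMI [17, 1, 9]. Hinrichsen and Pritchard [12] obtained an exact scaling formula for the stability radius under independent Wiener processes. Bamieh and Filo [2] treat correlated gains with known correlations. Coppens, Schuurmans and Patrinos [8] solve the case of a known mean and a covariance bounded in the semidefinite order, where a largest covariance exists.

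A box has no largest covariance. Under (2) the covariance can equal $\rho^2I$ and is always $\preceq L\rho^2I$, so these results determine $\rho_{\rm true}$ within the factor $\sqrt L$. For a full interval matrix this is $\sqrt{nN}$. We are not aware of a better general guarantee in the literature. We prove the following.

> **(R)** *Let $N\ge2$. The largest level $\rho_{\rm sdp}$ allowed by an explicit, polynomial-size system of LMIs satisfies*
> $$\rho_{\rm sdp}\le\rho_{\rm true}\le\kappa(\mu,N)\,\rho_{\rm sdp},$$
> *where*
> $$\kappa(1,N)=\sqrt{\pi e\ln N},\qquad \kappa(\mu,N)=e\sqrt{\pi(\ln N+\mu/2)}\quad(\mu\ge2).\tag{4}$$

The factor does not depend on the number of parameters, on a prescribed decay rate, or on the time scales of the system. As in [3], we use a dual solution to draw a Gaussian vector, and its signs select a vertex of the box. Here this is done afresh at every step. The new difficulty is that the state is then far from Gaussian, and its distribution is shaped by an unknown controller. We handle this by constructing a second process, with bounded moments, whose correlation with the state never decreases.

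Three restrictions should be kept in mind. We do not treat perturbations with arbitrary mean, which are the ones considered in [3]. The stabilizing feedback uses the full state. Finally, the destabilizing perturbation depends on $s_t$, so the upper bound in (R) is not claimed for noise required to be independent of the state.

Section 2 proves (R). Section 3 applies it to interval matrices, norm-bounded blocks and linear-quadratic control. Section 4 shows that the order of (4) is exact, and Section 5 shows that no polynomial-time algorithm achieves a constant factor unless P = NP.

We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and $\ell_\infty$ norms, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. For a random vector, $\|z\|_p=(\mathbf E|z|^p)^{1/p}$. We set $\operatorname{sign}0=0$ and $\sup\emptyset=0$. Two standard facts will be used.

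**(A)** If $\mathcal L$ is a linear map into symmetric matrices, exactly one of the following holds: $\mathcal L(y)\succ0$ for some $y$, or there is a nonzero $\Omega\succeq0$ with $\operatorname{Tr}(\Omega\mathcal L(y))=0$ for all $y$.

**(B)** If $GG^T\preceq FF^T$, then $G=FT$ for some $T$ with $\|T\|\le1$ and $\operatorname{rank}T\le\operatorname{rank}F$.

## 2. The Radius problem

Fix rank factorizations $M_\ell=D_\ell F_\ell$, $\ell\ge1$. Our LMIs are of the familiar scaled type (cf. [5, 9]). The variables are a symmetric $n\times n$ matrix $X$, an $m\times n$ matrix $Z$, and symmetric matrices $S_\ell$ of size $\operatorname{rank}M_\ell$. With $Y=[X;Z]\in\mathbf R^{N\times n}$, they read

$$\sum_\ell D_\ell S_\ell D_\ell^T\prec X,\qquad
\begin{bmatrix}X&(M_0Y)^T&\rho(F_1Y)^T&\cdots&\rho(F_LY)^T\\ M_0Y&X\\ \rho F_1Y&&S_1\\ \vdots&&&\ddots\\ \rho F_LY&&&&S_L\end{bmatrix}\succ0.\tag{S[$\rho$]}$$

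Let $\rho_{\rm sdp}$ be the supremum of those $\rho$ for which (S[$\rho$]) is solvable. It can be found by bisection and semidefinite programming.

**Theorem 2.1.** *Let $N\ge2$, $\rho>0$, $\kappa=\kappa(\mu,N)$, and $p=1+\frac1{2\ln N}<2$.*

(i) *If* (S[$\rho$]) *is solvable, then under the feedback $v=ZX^{-1}x$ the moments $\mathbf E|x_t|^2$ decay geometrically, uniformly over unbiased perturbations of level $\rho$. This remains true when the bound in* (2) *is relaxed to $\mathbf E\{u_{t\ell}^2\mid\mathcal F_t\}\le\rho^2$.*

(ii) *If* (S[$\rho$]) *is unsolvable, there are a matrix $\Gamma\succeq0$ and a proper subspace $\mathcal N\subset\mathbf R^n$ with the following property. Let $g_0,g_1,\dots$ be standard Gaussian vectors in $\mathbf R^n$, independent of each other and of the controller's seed, and apply the unbiased perturbation*

$$u_{t\ell}=\kappa\rho\,\operatorname{sign}(g_t^T\Gamma M_\ell s_t).\tag{5}$$

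*Then for every controller and every $x_0\notin\mathcal N$, either $\mathbf E|x_t|^p=\infty$ for some $t$, or $\inf_t\mathbf E|x_t|^p>0$.*

*Proof.* (i): Put $P=X^{-1}$, $K=ZP$ and $s=(x;Kx)=YPx$. For $X,S_\ell\succ0$, Schur complements show that the two LMIs are equivalent to

$$\Big|\sum_\ell D_\ell a_\ell\Big|_P^2<\sum_\ell a_\ell^TS_\ell^{-1}a_\ell\qquad\forall (a_1,\dots,a_L)\neq0,\tag{6}$$

$$|M_0s|_P^2+\rho^2\sum_\ell(F_\ell s)^TS_\ell^{-1}(F_\ell s)<|x|_P^2\qquad\forall x\ne0.\tag{7}$$

By compactness, the left side of (7) is at most $(1-\delta)|x|_P^2$ for some $\delta>0$. The perturbation has zero conditional mean, so the cross term in $|x_{t+1}|_P^2$ has zero conditional expectation. Using (6) with $a_\ell=u_{t\ell}F_\ell s_t$, we obtain $\mathbf E\{|x_{t+1}|_P^2\mid\mathcal F_t\}\le(1-\delta)|x_t|_P^2$.

(ii): **1°.** We first convert unsolvability into an identity.

**Lemma 2.2.** *If* (S[$\rho$]) *is unsolvable, there are an integer $d$ and matrices $\Lambda\ne0$ $(n\times d)$, $R$ $(d\times d)$, $Q$ $(d\times n)$, $T_\ell$ $(n\times d)$ such that*

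$$\Gamma:=\Lambda Q\succeq0,\qquad RR^T+QQ^T\preceq I,\qquad\|T_\ell\|\le1,\qquad\operatorname{rank}T_\ell\le\mu,\tag{8}$$

*and for all $s=(x;v)\in\mathbf R^N$ and $\zeta\in\mathbf R^d$,*

$$x^T\Lambda\zeta=(M_0s)^T\Lambda R\zeta+\rho\sum_\ell(\Gamma M_\ell s)^TT_\ell\zeta.\tag{9}$$

*Proof.* By (A), the two LMIs have multipliers $\Xi,\Omega\succeq0$, not both zero. Write $\Omega=GG^T$, where $G$ has $d$ columns and block rows $J,-J',-H_1,\dots,-H_L$. Put

$$W=\begin{bmatrix}W_x\\W_v\end{bmatrix}=M_0^TJ'+\rho\sum_\ell F_\ell^TH_\ell .$$

Then, identically in $X,Z,S_\ell$,

$$\operatorname{Tr}X(\Xi+JJ^T+J'J'^T)-2\operatorname{Tr}(W^TYJ)+\sum_\ell\operatorname{Tr}S_\ell(H_\ell H_\ell^T-D_\ell^T\Xi D_\ell)=0 .$$

Comparing coefficients gives

$$\Xi+JJ^T+J'J'^T=W_xJ^T+JW_x^T,\qquad W_vJ^T=0,\qquad H_\ell H_\ell^T=D_\ell^T\Xi D_\ell.\tag{10}$$

Let $\Pi$ be the orthogonal projector onto the range of $J^T$, and set $\Lambda=W_x\Pi$, $\Gamma=\Xi^{1/2}$. Then $W_v\Pi=0$ and $W_xJ^T=\Lambda J^T$. If $\Lambda$ were zero, (10) would force $\Xi$, $J$, $J'$ and all $H_\ell$ to vanish, so $\Lambda\ne0$.

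Since $(\Lambda-J)(\Lambda-J)^T\succeq0$, the first equation in (10) gives

$$\Lambda\Lambda^T\succeq\Xi+J'J'^T\succeq\Gamma^2+(J'\Pi)(J'\Pi)^T.$$

By (B), $[J'\Pi,\Gamma]=\Lambda[R,Q]$ with $\|[R,Q]\|\le1$. By (B) and the last equation in (10), $H_\ell\Pi=D_\ell^T\Gamma T_\ell$ with $T_\ell$ as in (8). Hence

$$\begin{bmatrix}\Lambda\\0\end{bmatrix}=W\Pi=M_0^T\Lambda R+\rho\sum_\ell M_\ell^T\Gamma T_\ell,$$

which is (9). □

We take this $\Gamma$ and $\mathcal N=\ker\Lambda^T$. Let $\mathcal F_t$ be generated by the seed and $g_0,\dots,g_{t-1}$. The perturbation (5) is odd in $g_t$, hence unbiased. Fix a controller and $x_0\notin\mathcal N$, and assume that all $x_t$ belong to $L^p$. Set

$$z_{t\ell}=\Gamma M_\ell s_t,\qquad w_t=\sum_\ell u_{t\ell}M_\ell s_t,\qquad q=\frac p{p-1}=1+2\ln N>2 .$$

By (5),

$$\mathbf E\{g_t^T\Gamma w_t\mid\mathcal F_t\}=\kappa\rho\sqrt{2/\pi}\sum_\ell|z_{t\ell}|.\tag{11}$$

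Replacing $g_t$ by $-g_t$ shows that $M_0s_t-w_t$ has the same law as $x_{t+1}=M_0s_t+w_t$. Thus $M_0s_t$ and $w_t$ belong to $L^p$. By (11) and the conditional Hölder inequality, so do all $z_{t\ell}$.

**2°.** Different $z_{t\ell}$ may be large on different rare events. One random weight can account for all of them. The next lemma is an elementary change of density, in the spirit of Lewis [14].

**Lemma 2.3.** *Let $\mathcal E$ be a subspace of $L^p(\mathcal F_t)$ of dimension at most $N$. There is an $\mathcal F_t$-measurable $f\ge0$ such that $\|f\|_q\le N^{p-1}$ and $\mathbf E\{f|z|\}\ge\|z\|_p$ for every random vector $z$ with coordinates in $\mathcal E$.*

*Proof.* Take an Auerbach basis $\{\phi_i\}$ of $\mathcal E$, that is, a basis of unit vectors whose coordinate functionals have norm one. Put $\phi=\sum_i|\phi_i|$ and $f=\phi^{p-1}$. Then $\|f\|_q=\|\phi\|_p^{p-1}\le N^{p-1}$.

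Write $z=\sum_ia_i\phi_i$ with deterministic vectors $a_i$. For unit $\theta$ we have $|\theta^Ta_i|\le\|\theta^Tz\|_p\le\|z\|_p$. Hence $|z|\le\|z\|_p\,\phi$ almost surely, and $\|z\|_p^p\le\|z\|_p^{p-1}\mathbf E\{f|z|\}$. □

Apply the lemma to the space of those linear functions of $s_t$ that belong to $L^p$. Since $N^{p-1}=\sqrt e$, we get weights $f_t$ with

$$\|f_t\|_q\le\sqrt e,\qquad\mathbf E\{f_t|z_{t\ell}|\}\ge\|z_{t\ell}\|_p\quad\forall\ell.\tag{12}$$

Define

$$\zeta_0=\Lambda^Tx_0/|\Lambda^Tx_0|,\qquad\zeta_{t+1}=R\zeta_t+f_tQg_t.\tag{13}$$

This process depends on the controller. It serves only for the analysis and does not enter (5).

**3°.** We bound the moments of $\zeta_t$. For $k=1$, the next inequality is a special case of Nelson's hypercontractivity theorem [15].

**Lemma 2.4.** *If $q\ge2$, $a\in\mathbf R^k$, $b\in\mathbf R$, and $\gamma$ is standard Gaussian in $\mathbf R^k$, then $\|a+b\gamma\|_q^2\le|a|^2+(q+k-2)b^2$.*

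*Proof.* Let $\varphi(\tau)=\mathbf E|a+\sqrt\tau\gamma|^q$. The heat equation and Hölder's inequality give

$$\varphi'=\tfrac q2(q+k-2)\,\mathbf E|a+\sqrt\tau\gamma|^{q-2}\le\tfrac q2(q+k-2)\,\varphi^{1-2/q}.$$

So $(\varphi^{2/q})'\le q+k-2$ for $\tau>0$, and we integrate from $0$ to $b^2$. □

We claim that

$$\|\theta^T\zeta_t\|_q^2\le e(q-1)|\theta|^2\qquad\forall\theta\in\mathbf R^d,\ \forall t.\tag{14}$$

This is clear for $t=0$. For the inductive step, apply Lemma 2.4 with $k=1$ conditionally on $\mathcal F_t$, and then the triangle inequality in $L^{q/2}$:

$$\|\theta^T\zeta_{t+1}\|_q^2\le\|\theta^TR\zeta_t\|_q^2+(q-1)\|f_t\|_q^2|Q^T\theta|^2\le e(q-1)\big(|R^T\theta|^2+|Q^T\theta|^2\big).$$

By (8), this proves (14). We deduce that

$$\|T_\ell\zeta_t\|_q\le\kappa\sqrt{2/\pi}.\tag{15}$$

Indeed, $|T_\ell\zeta|=|T\zeta|$ for some $\mu\times d$ matrix $T$ with $\|T\|\le1$. When $\mu=1$, (14) gives the bound $\sqrt{2e\ln N}$, which is (15).

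For $\mu\ge2$, let $m_q$ be the $L^q$ norm of a standard Gaussian scalar. Stirling's lower bound for the gamma function gives $m_q^q\ge\sqrt{2/e}\,((q+1)/e)^{q/2}\ge(q/e)^{q/2}$. Take a standard Gaussian $\gamma\in\mathbf R^\mu$ independent of $\zeta_t$. By (14) and Lemma 2.4,

$$m_q\|T\zeta_t\|_q=\|\gamma^TT\zeta_t\|_q\le\sqrt{e(q-1)}\,\|\gamma\|_q\le\sqrt{e(q-1)(q+\mu-2)} .$$

Thus $\|T\zeta_t\|_q\le e\sqrt{\mu+2\ln N}$, which is again (15).

**4°.** Consider the correlation $\Phi_t=\mathbf E\{x_t^T\Lambda\zeta_t\}$. We have

$$x_{t+1}^T\Lambda\zeta_{t+1}=(M_0s_t+w_t)^T(\Lambda R\zeta_t+f_t\Gamma g_t).$$

Each of the four resulting products is integrable by Hölder's inequality. Two of them are odd in $g_t$ and have mean zero. We evaluate the other two by (9) and (11), and then use (12) and (15):

$$\begin{aligned}\Phi_{t+1}-\Phi_t&=\rho\sum_\ell\Big[\kappa\sqrt{2/\pi}\;\mathbf E\{f_t|z_{t\ell}|\}-\mathbf E\{z_{t\ell}^TT_\ell\zeta_t\}\Big]\\&\ge\rho\sum_\ell\|z_{t\ell}\|_p\Big[\kappa\sqrt{2/\pi}-\|T_\ell\zeta_t\|_q\Big]\ge0 .\end{aligned}\tag{16}$$

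Consequently,

$$0<|\Lambda^Tx_0|=\Phi_0\le\Phi_t\le\|\Lambda\|\,\|x_t\|_p\|\zeta_t\|_q\le\|\Lambda\|\sqrt{de(q-1)}\;\|x_t\|_p$$

for all $t$, and (ii) follows. □

Inequalities (6) and (7) imply (3), and (3) implies mean-square stability by the argument in (i). Since $p<2$, we arrive at (R) in the following form.

**Corollary 2.5.** *For $N\ge2$, one has $\rho_{\rm sdp}\le\rho_{\rm quad}\le\rho_{\rm true}\le\kappa(\mu,N)\rho_{\rm sdp}$.*

## 3. Applications to control synthesis

### 3.1. Interval matrices

Let entry $(i,j)$ of $[A,B]$ be perturbed by at most $\rho C_{ij}$, with zero conditional mean. The edges are the matrices $C_{ij}e_ie_j^T$ with $C_{ij}>0$, and the sums below run over these pairs. The large LMI can then be reduced to size $2n+N$.

**Theorem 3.1.** *Let $N\ge2$ and $\rho>0$. Consider the convex system in $Y=[X;Z]$ and scalars $S_{ij},\beta_j>0$:*

$$\operatorname{Diag}\Big\{\sum_jS_{ij}\Big\}\prec X,\qquad\sum_i\frac{C_{ij}^2\beta_j^2}{S_{ij}}\le\beta_j\ \ \forall j,\qquad\begin{bmatrix}X&(M_0Y)^T&\rho Y^T\\M_0Y&X&0\\\rho Y&0&\operatorname{Diag}\{\beta\}\end{bmatrix}\succ0 .\tag{17}$$

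(i) *If* (17) *is solvable, the feedback $v=ZX^{-1}x$ is mean-square stabilizing against unbiased perturbations of level $\rho$.*

(ii) *Otherwise, no controller is mean-square stabilizing against unbiased perturbations of level $\sqrt{\pi e\ln N}\,\rho$.*

*Proof.* Take $D_{ij}=e_i$ and $F_{ij}=C_{ij}e_j^T$. The sum in (7) becomes $\sum_j(\sum_iC_{ij}^2/S_{ij})s_j^2$. The middle constraints in (17) say that these coefficients are at most $1/\beta_j$. Since (7) is strict, (17) is equivalent to (S[$\rho$]), and Theorem 2.1 applies with $\mu=1$. □

In this case, rule (5) perturbs entry $(i,j)$ by $\kappa\rho C_{ij}\operatorname{sign}((\Gamma g_t)_i)\operatorname{sign}(s_{tj})$. It needs only the signs of the current state and control.

### 3.2. Norm-bounded blocks

Following the uncertainty model of [4], add terms $\hat D_j\Theta_{tj}\hat F_j$ to the matrix in (1). Here $\Theta_{tj}$ is an $\mathcal F_{t+1}$-measurable matrix of any fixed size, with $\|\Theta_{tj}\|\le\rho$ and $\mathbf E\{\Theta_{tj}\mid\mathcal F_t\}=0$.

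Extend (S[$\rho$]) by one scalar variable $\alpha_j$ per block. Add $\alpha_j\hat D_j\hat D_j^T$ to the left side of the first LMI. Border the second LMI with $\rho\hat F_jY$ in the first block column and $\alpha_jI$ on the diagonal.

**Theorem 3.2.** *Let $N\ge2$ and $\rho>0$. If the extended system is solvable, a linear feedback is mean-square stabilizing at level $\rho$. Otherwise no controller is mean-square stabilizing at level $\kappa(\mu,N)\rho$. Here $\mu$ refers only to the edges $M_\ell$, and $\mu=1$ if there are none.*

*Proof.* The first claim is proved as Theorem 2.1(i), using $|\Theta_{tj}\hat F_js_t|\le\rho|\hat F_js_t|$.

For the second, repeat the proof of Lemma 2.2. The coefficient of $\alpha_j$ shows that the corresponding block row of $G$ has Frobenius norm $\sigma_j:=\|\Gamma\hat D_j\|_F$. Nothing else changes, except that the right side of (9) acquires the terms

$$\rho\sum_j(\hat F_js)^T\hat H_j\zeta,\qquad\|\hat H_j\|_F\le\sigma_j .\tag{18}$$

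Blocks with $\sigma_j=0$ are left unperturbed. For the others, let $a=\hat D_j^T\Gamma g_t$ and $b=\hat F_js_t$, and take $\Theta_{tj}=\kappa\rho\,ab^T/(|a||b|)$, or zero if $a$ or $b$ vanishes. This is odd in $g_t$.

If $\lambda_i$ are the singular values of $\Gamma\hat D_j$ and $\gamma_i$ are independent standard Gaussians, then $|a|$ is distributed as $(\sum_i\lambda_i^2\gamma_i^2)^{1/2}\ge\sum_i\lambda_i^2|\gamma_i|/\sigma_j$. So block $j$ adds at least $\kappa\rho\sqrt{2/\pi}\,\sigma_j|\hat F_js_t|$ to (11). In particular $\hat F_js_t\in L^p$, and Lemma 2.3 applies to it.

By (14) and the triangle inequality in $L^{q/2}$,

$$\|\hat H_j\zeta_t\|_q\le\sqrt{e(q-1)}\,\sigma_j\le\kappa\sqrt{2/\pi}\,\sigma_j.$$

Hence each block contributes a nonnegative term to (16), and the proof ends as before. □

### 3.3. Minimax linear-quadratic control

Let $x_0=0$, and add a disturbance $\sum_{j=1}^r\eta_{tj}b_j$, $r\ge1$, to the right side of (1). Here $\{\eta_t\}$ is unbiased of level $1$ and may depend on $\{u_t\}$ in any way. For a given matrix $C_0$, the cost is

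$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbf E|C_0s_t|^2 .$$

Let $\operatorname{Opt}(\rho)$ be the infimum of the worst-case cost over all controllers that keep $\mathbf E|x_t|^2$ bounded for each admissible pair $(u,\eta)$ with $u$ of level $\rho$. It equals $+\infty$ if there is no such controller.

For $\tau>0$, form the extended LMIs of Section 3.2 with $\hat D_j=b_j$ and $\hat F_j=C_0/(\rho\sqrt\tau)$. Let $\tau(\rho)$ be the infimum of those $\tau$ for which they are solvable. It is finite for $\rho<\rho_{\rm sdp}$, as one sees by taking the $\alpha_j$ small and then $\tau$ large.

**Theorem 3.3.** *For $0<\rho<\rho_{\rm sdp}$,*

$$\operatorname{Opt}(\rho)\le\tau(\rho)\le\frac{\pi e}2\operatorname{Opt}\big(\kappa(\mu,N+1)\rho\big).$$

*Every cost $\tau>\tau(\rho)$ is guaranteed at level $\rho$ by a static linear feedback.*

*Proof.* Given a solution of the LMIs, put $\beta=\sum_j1/\alpha_j$. The analogues of (6) and (7) yield

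$$\mathbf E|x_{t+1}|_P^2\le(1-\delta)\mathbf E|x_t|_P^2+\beta-\frac\beta\tau\,\mathbf E|C_0s_t|^2 .$$

So the second moments are bounded, and summation over $t$ shows that the cost is at most $\tau$.

Now let $0<\tau<\tau(\rho)$. We obtain (9) with the additional terms (18), where $\sigma_j=|\Gamma b_j|$. The number $\sigma=\sum_j\sigma_j$ is positive. Otherwise the new block rows of $G$ would vanish, and the remaining multipliers would show by (A) that (S[$\rho$]) is unsolvable.

Replace $N$ by $N+1$ in $p,q,\kappa$. Apply (5) together with $\eta_{tj}=\operatorname{sign}(g_t^T\Gamma b_j)$, against any controller with bounded second moments and finite cost. Use Lemma 2.3 for the *affine* functions of $s_t$ that lie in $L^p$, so that also $\mathbf Ef_t\ge1$, and start (13) from $\zeta_0=0$.

The induction for (14), run with exponent $2$, gives $\|\hat H_j\zeta_t\|_2\le\sqrt e\,\sigma_j$. The terms in (16) remain nonnegative, and the new terms give

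$$\Phi_{t+1}-\Phi_t\ge\sigma\Big[\sqrt{2/\pi}-\sqrt{e/\tau}\;\|C_0s_t\|_2\Big].$$

The sequence $\Phi_t$ is bounded. Averaging over $t$ and applying the Cauchy–Schwarz inequality, we find that the cost is at least $2\tau/(\pi e)$. □

## 4. Sharpness of the factor

Both terms under the root in $\sqrt{\mu+\ln N}$ are needed, even without control.

**Theorem 4.1.** (i) *For every integer $k\ge1$ and every $\gamma\in(0,1)$ there is an interval system with $m=0$ and $n=3\cdot2^k$ such that $\rho_{\rm true}\ge1$ and $\rho_{\rm quad}\le\gamma^{-k}k^{-1/2}$.*

(ii) *If $\mu$ is a power of $2$, there is a system with $m=0$ and $n=\mu$ such that $\rho_{\rm true}\ge\mu^{-3/2}$ and $\rho_{\rm sdp}\le\mu^{-2}$.*

*Proof.* (i): The state consists of three functions $a,b,c$ on $\{\pm1\}^k$, and one step is

$$b^+(\omega)=a(\omega),\qquad c^+(\omega)=u(\omega)a(\omega),\qquad a^+(\beta,\omega_1,\dots,\omega_{k-1})=\frac\gamma2\sum_{\omega_k=\pm1}\big[b(\omega)+\beta c(\omega)\big].$$

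Each parameter $u(\omega)$ occupies one matrix entry. Since $|b+c|+|b-c|=2\max(|b|,|c|)$, for $|u|_\infty\le1$ we have

$$|a^+|_1\le\gamma\sum_\omega\max(|b|,|c|),\qquad\sum_\omega\max(|b^+|,|c^+|)\le|a|_1 .$$

Every trajectory thus decays geometrically, and $\rho_{\rm true}\ge1$.

Suppose (3) holds at level $\rho$, and write $V(a)=|(a,0,0)|_P^2$. Let $\chi_j(\omega)=\omega_j$ for $j\le k$, and $\chi_{k+1}=0$. Start from $(\chi_j,0,0)$, apply $u=\pm\rho\chi_j$ with a fair random sign, and then apply $u=0$. The resulting state is $(\gamma[\chi_{j+1}\pm\rho\chi_1],0,0)$. By (3),

$$V(\chi_j)\ge\gamma^2V(\chi_{j+1})+\gamma^2\rho^2V(\chi_1),\qquad j=1,\dots,k.$$

Chaining these inequalities gives $1\ge\rho^2\sum_{j=1}^k\gamma^{2j}\ge\rho^2k\gamma^{2k}$.

(ii): Let $M_0=0$. As edges take the $L=\mu^2$ Kronecker products of length $\log_2\mu$ of the matrices

$$\begin{bmatrix}1&0\\0&1\end{bmatrix},\quad\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

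They are orthogonal matrices, pairwise orthogonal in the Frobenius inner product. Hence $\|\sum_\ell u_\ell M_\ell\|\le\mu^{3/2}|u|_\infty$, and $\rho_{\rm true}\ge\mu^{-3/2}$.

Solvability of (S[$\rho$]) does not depend on the rank factorizations, so take $D_\ell=M_\ell$ and $F_\ell=I$. The LMIs give $X\succ\sum_\ell M_\ell S_\ell M_\ell^T$ and $X^{-1}\succ\rho^2\sum_\ell S_\ell^{-1}$. Put $d_\ell=(\det S_\ell)^{1/n}$. Minkowski's determinant inequality yields $1\ge\rho^2(\sum_\ell d_\ell)(\sum_\ell d_\ell^{-1})\ge\rho^2L^2$. □

Appending idle states, $x^+=0$, changes neither $\rho_{\rm true}$ nor $\rho_{\rm sdp}$. Indeed, (6) and (7) survive both restriction of $P$ to the original coordinates and extension of $P$ by an identity block. Therefore, for $N\ge2$ and $1\le\mu\le N$, the worst ratio $\rho_{\rm true}/\rho_{\rm sdp}$ over systems with edges of rank at most $\mu$ lies between two absolute constants times $\sqrt{\mu+\ln N}$.

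## 5. No constant factor is attainable

For interval matrices, $\rho_{\rm quad}$ can be approximated within $\pi/2$ by [3]. We show that $\rho_{\rm true}$ admits no such approximation unless P = NP.

**Theorem 5.1.** *For every $\delta\in(0,\frac12)$, it is NP-hard to distinguish rational interval systems with $\rho_{\rm true}\le\delta$ from those with $\rho_{\rm true}\ge\frac12$, even when $m=0$.*

Let $k=2^r-1\ge3$. The Hadamard code $\mathcal C\subset\{\pm1\}^k$ consists of the words $(\prod_{i\in S}y_i)_{\emptyset\ne S\subset\{1,\dots,r\}}$, $y\in\{\pm1\}^r$. It is a group of order $k+1$ under coordinatewise multiplication, and distinct words differ in $(k+1)/2$ places.

An *instance* has disjoint sets $V_1,\dots,V_k$ of $\pm1$-valued variables, and constraints $j$ with nonnegative rational weights $w_j$ summing to $1$. Constraint $j$ specifies variables $v_{ji}\in V_i$ and signs $b_{ji}$, $i\le k$. An assignment $f$ satisfies it if $(b_{ji}f(v_{ji}))_i\in\mathcal C$. We use the following result.

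> **Chan's theorem** ([6]; see also [13, Definition 3 and Theorem 4]). *For every fixed $k$ as above and every $\varepsilon>0$, it is NP-hard to distinguish instances in which some assignment satisfies weight at least $1-\varepsilon$ from those in which every assignment satisfies weight at most $(k+1)2^{-k}+\varepsilon$.*

*Proof of Theorem 5.1.* Fix $k\ge511$ such that $\rho_k:=4\sqrt{\ln k/(k-1)}\le\delta$, and put $\varepsilon=2^{-k}$. We build a system that slightly amplifies a signed mass and loses mass only through cancellation. The perturbation can prevent cancellation when the instance is nearly satisfiable.

**1°. A linear test.** As in the reduction of Feige et al. [10], define a *claim* to be a pair $a=(j,c)$ with $c\in\mathcal C$. It asserts that $v_{ji}=b_{ji}c_i$ for all $i$, and it has weight $\pi_a=w_j/(k+1)$. Let $\mathcal A$ be the set of claims, and $\mathcal A(f)$ the set of claims that are true under $f$. Then $(k+1)\pi(\mathcal A(f))$ is the weight satisfied by $f$.

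For $y\in\mathbf R^{\mathcal A}$, let $y[v,\pm]$ be the sum of $y_a$ over the claims asserting $v=\pm1$. Let $I=(\bigcup_iV_i)\times\{\pm1\}$, and define $T:\mathbf R^{\mathcal A}\to\mathbf R^I$ by

$$(Ty)(v,\beta)=\frac{y[v,+]+\beta\,y[v,-]}{2k},\qquad\text{so that}\qquad|Ty|_1=\frac1k\sum_v\max_\pm\big|y[v,\pm]\big| .$$

Let $f$ pick the maximizing sign for each $v$. A claim outside $\mathcal A(f)$ agrees with $f$ in at most $k-1$ places, whence

$$|Ty|_1\le\Big(1-\frac1k\Big)|y|_1+\frac1k\max_f\sum_{a\in\mathcal A(f)}|y_a|\le|y|_1 .\tag{19}$$

Moreover, $|Ty|_1=|y|_1$ when $y$ has constant sign and is supported on one set $\mathcal A(f)$.

**2°. The system.** Let $\Omega=\{\pm1\}^k$ and $\gamma=1+\frac1{2k}$. One *round* transforms $x\in\mathbf R^{I\times\Omega}$ in three stages.

(a) Replace each entry $x(\iota,\omega)$ by the entries $\pi_ax(\iota,\omega)$, $a\in\mathcal A$.

(b) Repeat $k$ times: replace every current entry $\xi$ by the two entries $\xi(1+\beta u)/2$, $\beta=\pm1$. Each entry has its own uncertain parameter $u$. The chosen values of $\beta$ form a new index $\omega'\in\Omega$.

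(c) Sum over $(\iota,\omega)$ to obtain numbers $y(a,\omega')$, and set $x^+(\cdot,\omega')=\gamma Ty(\cdot,\omega')$.

Each splitting in (b) is carried out in two steps: first $\xi\mapsto(\xi,u\xi)$, and then the half-sum and half-difference. Every parameter thus occupies a single matrix entry. Giving each of the $2k+2$ steps its own block of coordinates, we obtain a block-cyclic rational interval matrix of size $O(4^k|I||\mathcal A|)$. This is polynomial, since $k$ is fixed.

**3°. Instances of small value.** Suppose every assignment satisfies weight at most $(k+1)2^{-k}+\varepsilon$. Then $\pi(\mathcal A(f))\le2^{1-k}$ for all $f$.

Let $|u|_\infty\le\frac12$. Splitting preserves the $\ell_1$ norm, and each piece is at most $\frac34$ of its parent in absolute value. Hence $|y|_1\le|x|_1$ and $|y(a,\omega')|\le(\frac34)^k\pi_a|x|_1$. Summing (19) over the $2^k$ values of $\omega'$ gives

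$$|x^+|_1\le\gamma\Big[1-\frac1k+\frac2k\Big(\frac34\Big)^k\Big]|x|_1\le\Big(1-\frac1{4k^2}\Big)|x|_1 .$$

The contents of different blocks travel around the cycle separately, and each reaches the start of a round within $2k+2$ steps. All trajectories therefore decay geometrically, uniformly in the perturbation, and $\rho_{\rm true}\ge\frac12$.

**4°. Nearly satisfiable instances.** Suppose $f$ satisfies weight at least $1-\varepsilon$. For $c\in\mathcal C$, let $f^c=c_if$ on $V_i$. The sets $\mathcal A_c=\mathcal A(f^c)$ are disjoint. Since $\mathcal C$ is a group, their total weight is at least $1-\varepsilon$. Coverings of this kind are also used in hardness proofs for graph coloring [6, 13].

Start a round with $x\ne0$ and all other blocks zero. At the $i$th splitting, draw a fresh fair sign $\epsilon_i$. For all descendants of the entry $(\iota,\omega,a)$, use

$$u=\rho_k\,\epsilon_i\,c_i\operatorname{sign}x(\iota,\omega)\qquad\text{if }a\in\mathcal A_c,$$

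and use $u=0$ if $a$ lies in no $\mathcal A_c$. This perturbation is unbiased of level $\rho_k$.

Let $\mathcal H=\mathcal C\cup(-\mathcal C)$. It has $2k+2$ words, any two of which differ in at least $(k-1)/2$ places. For $h\in\mathcal H$, define the probability distribution $\nu_h(\omega')=\prod_i(1+\rho_k\epsilon_ih_i\omega_i')/2$ on $\Omega$. With $x_+,x_-$ the positive and negative parts of $x$, we have

$$y=\sum_{h\in\mathcal H}y_h\otimes\nu_h+y',\qquad y_{\pm c}=\pm|x_\pm|_1\,\pi\mathbf 1_{\mathcal A_c},\qquad|y'|_1\le\varepsilon|x|_1 .$$

By the last sentence of 1°, $\sum_h|Ty_h|_1=\sum_h|y_h|_1\ge(1-\varepsilon)|x|_1$.

The distributions $\nu_h$ are concentrated on disjoint sets. To see this, let $\Omega_h$ consist of those $\omega'$ for which $h$ is the unique maximizer over $\mathcal H$ of $\sum_i\epsilon_ih_i\omega_i'$. Under $\nu_h$, the signs $\epsilon_ih_i\omega_i'$ are independent with mean $\rho_k$. Applying Hoeffding's inequality on the places where $h$ differs from a competitor gives

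$$\nu_h(\Omega\setminus\Omega_h)\le(2k+1)e^{-\rho_k^2(k-1)/4}\le3k^{-3}.$$

Restricting each $\nu_h$ to $\Omega_h$ and bounding the remainders by the triangle inequality, we get

$$\Big|\sum_hTy_h\otimes\nu_h\Big|_1\ge(1-6k^{-3})\sum_h|Ty_h|_1 .$$

Consequently,

$$|x^+|_1\ge\gamma\,(1-6k^{-3}-2\varepsilon)\,|x|_1\ge|x|_1$$

for every outcome of the signs. Repeating this in each round keeps the state away from zero on every sample path. Thus $\rho_{\rm true}\le\rho_k\le\delta$. □

**Remark 5.2.** For interval matrices, Theorems 3.1 and 5.1 place the best efficiently attainable factor between an unbounded function of $N$ (assuming P ≠ NP) and $O(\sqrt{\ln N})$. We do not know whether $o(\sqrt{\ln N})$ is possible. By Theorem 4.1(i), it cannot be achieved by a test that certifies a quadratic Lyapunov function.
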